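\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\CE}{\mathcal{X}^{\mathrm{CE}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Or}{\mathcal{O}}

\title{Leaders on a Tree:\\ A Direct Linear Program for the Stability Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castiglioni, Marchesi, and Gatti compute correlated commitments of several leaders by means of a \emph{stability oracle}. They prove that it runs in polynomial time in anonymous games, symmetric games, and graphical and polymatrix games of bounded treewidth, each given by its usual payoff tables. Their proof applies the ellipsoid method to the dual of an exponentially large linear program, and it imports separation algorithms for the individual classes. We give a short direct proof of the same theorem. In all four classes the oracle is one explicit linear program of polynomial size, whose solution becomes a distribution with small support by repeated subtraction. The proof takes for granted only that linear programs can be solved, and tree decompositions of fixed width found, in polynomial time.
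\end{abstract}

\section{Introduction}

In a Stackelberg game, some players bind themselves to a strategy before the others move \citep{CS06}. \citet{CK11} let a single leader commit to a \emph{correlated} strategy. \citet{CMG19} extend this model to several leaders, any of whom may leave the agreement and join the followers. They reduce the computation of the resulting \emph{Stackelberg correlated equilibria} (SCEs) to a \emph{stability oracle}, which optimizes over correlated distributions subject to incentive constraints for the followers and utility guarantees for the leaders. Their main final result, Theorem~8, makes this reduction effective: the oracle runs in polynomial time in anonymous, symmetric, and bounded-treewidth graphical and polymatrix games.\footnote{We use the numbering of the extended version, arXiv:1905.13106.}

The existing proof is spread over three papers. \citet{CMG19} write a linear program (LP) with one variable per strategy profile, solve its dual by the ellipsoid method, and recover a primal solution from the cuts. They reduce separation to the weighted deviation-adjusted social welfare problem of \citet{JL11}, extended to weights of either sign. The latter authors solve that problem by dynamic programming in polymatrix games. For the other classes they reduce it to a second separation problem, which \citet{PR08} solve with class-specific algorithms.

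Another line of work computes correlated equilibria from small LPs whose variables are marginal probabilities. \citet{KKLO03} do so for graphical games on trees, \citet{KXL11} for graphical and polymatrix games, and \citet{PR05} for symmetric games. Related formulations are used for team games \citep{ZS22} and for signaling in singleton congestion games \citep{ZNX22}. These works are the closest to ours in method, though each is tailored to its own family of games.

The principle behind the tree-based formulations is that locally consistent distributions on a tree have a common extension \citep{V62,WJ08}. \citet{KK15} prove a polyhedral version by induction over a tree decomposition, and \citet{MRC90} obtain such LPs from dynamic programs in general.

\subsubsection*{Original Contributions}

We prove Theorem~8 of \citet{CMG19}, together with the polynomial bound on the size of the oracle's output, by a single argument for all four classes. No bound on the degrees or on the number of actions is needed.

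What unifies the classes is that an anonymous game, although everybody in it affects everybody else, can be laid out on a \emph{path}. Each player records her own action, the action counts to her left, and the action counts to her right. This record determines her payoff under every deviation, and its correctness can be checked by comparing adjacent records. Every game in the theorem is thus a tree of small tables, and the oracle is an LP that puts weights on their rows.

The only lemma we need is an algorithmic form of the extension principle above. We do not claim it as new, and we prove it in a paragraph by the argument that decomposes a flow into paths \citep{FF62}. The dual program, the two separation problems, the algorithms that solve them, and the recovery of a solution from ellipsoid cuts all disappear.

Sections~\ref{sec:tree} and~\ref{sec:compact} contain the whole proof. Section~\ref{sec:sce} derives the consequences for SCEs, again without using any result of \citet{CMG19}. There we also observe that two oracle queries suffice to find an SCE with perfect agreement, whatever the number of leaders.

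\section{Preliminaries}

We recall the oracle and the four classes of games.

\subsection{Finite Games and the Stability Oracle}

A finite game $G$ has players $N=\{1,\dots,n\}$, action sets $S_p$, and utilities $u_p$ defined on the set of profiles $S=\prod_{p\in N}S_p$. For $p\in N$ and $a,b\in S_p$, let
\[
d_{p,a,b}(s)=
\begin{cases}
u_p(a,s_{-p})-u_p(b,s_{-p}) & \text{if } s_p=a,\\
0 & \text{otherwise.}
\end{cases}
\]
We extend $u_p$ and $d_{p,a,b}$ to the set $\X$ of distributions on $S$ by taking expectations. For $P\subseteq N$, the set $\CE_P$ consists of the $x\in\X$ that satisfy the \emph{incentive constraints} $d_{p,a,b}(x)\ge 0$ for all $p\in P$ and $a,b\in S_p$. The elements of $\CE_N$ are the correlated equilibria \citep{A74}.

\begin{definition}[\citealp{CMG19}]
A \emph{stability oracle} $\Or(G,c,L,\{x_p\}_{p\in L'})$ receives a game $G$, a vector $c\in[-1,1]^n$, sets $L'\subseteq L\subseteq N$, and distributions $x_p\in\X$ for $p\in L'$. It outputs a maximizer of $\sum_{p\in N}c_pu_p(x)$ among the $x\in\CE_{N\setminus L}$ with $u_p(x)\ge u_p(x_p)$ for all $p\in L'$.
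\end{definition}

Our oracle also reports when no such $x$ exists. In statements about running time, numbers are rational, and a distribution is given by listing its support with the corresponding probabilities.

\subsection{Compact Games}

We use the standard representations. As in \citet{CMG19}, they have polynomial type, meaning that $n$ and all $|S_p|$ are polynomially bounded in the input size.
\begin{itemize}
\item A \emph{polymatrix} game has a graph on $N$, and $u_p(s)=\sum_q M^{pq}(s_p,s_q)$, where $q$ runs over the neighbors of $p$. The input lists the matrices $M^{pq}$.
\item A \emph{graphical} game has a graph on $N$, and $u_p$ depends only on the actions of the set $N_p$ formed by $p$ and her neighbors. The input lists $u_p$ as a table with $\prod_{q\in N_p}|S_q|$ entries.
\item In an \emph{anonymous} game, all players have the same action set $A$. Let $e_a\in\mathbb{Z}^A$ be the unit vector of $a\in A$, and let $H_k$ be the set of nonnegative vectors in $\mathbb{Z}^A$ with coordinate sum $k$. Then $u_p(s)=U_p(s_p,\sum_{q\ne p}e_{s_q})$, and the input lists each $U_p$ on $A\times H_{n-1}$.
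\item A \emph{symmetric} game is an anonymous game whose tables $U_p$ coincide. The common table is listed once.
\end{itemize}

A \emph{tree decomposition} of a graph on $N$ is a tree with a bag $C_t\subseteq N$ at each node $t$, such that every edge lies in a bag and, for every $p$, the nodes whose bags contain $p$ form a nonempty subtree $T_p$. The graph has \emph{treewidth} at most $w$ if there is such a decomposition with $|C_t|\le w+1$ for all $t$.

We use two standard algorithms. For fixed $w$, a decomposition of this kind can be found in linear time whenever it exists \citep{B96}. An explicitly given rational LP can be solved exactly, or found infeasible, in polynomial time \citep{K84}.

\section{Stability Oracle for Join Trees}\label{sec:tree}

We first treat games whose payoffs can be read from tables arranged on a tree. Formally:

\begin{definition}
A \emph{join tree} is a tree in which each node $t$ carries a finite set $B_t$ of variables and a finite set $R_t$ of assignments to $B_t$, called \emph{rows}, such that the nodes carrying any given variable form a subtree. A \emph{configuration} is an assignment to all the variables whose restriction to each $B_t$ is in $R_t$.
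\end{definition}

\begin{definition}\label{def:rep}
A join tree \emph{represents} $G$ if the following hold.
\begin{itemize}
\item Each player $p$ is one of the variables, with values in $S_p$, and each profile $s$ extends to exactly one configuration. We write $s[t]$ for its row at $t$.
\item The tree comes with numbers $g_{p,t}(b,r)$, for players $p\in B_t$, actions $b\in S_p$, and rows $r\in R_t$, such that
\begin{equation}\label{eq:local}
u_p(b,s_{-p})=\sum_{t:\,p\in B_t}g_{p,t}(b,s[t])\qquad\text{for all } p\in N,\ b\in S_p,\ s\in S.
\end{equation}
\end{itemize}
\end{definition}

Fix such a tree, and let $\rho=\sum_t|R_t|$. A vector $y=[y_t(r)]$ of nonnegative weights on the rows is \emph{balanced} if
\begin{equation}\label{eq:balance}
\sum_{r\in R_t:\ r\text{ extends }\alpha}y_t(r)\;=\sum_{r\in R_{t'}:\ r\text{ extends }\alpha}y_{t'}(r)
\end{equation}
for every edge $tt'$ and every assignment $\alpha$ to the (possibly empty) set $B_t\cap B_{t'}$. Only those $\alpha$ that occur in a row matter, so there are at most $\rho$ equations per edge. For a profile $s$, let $\chi^s$ give weight $1$ to the rows $s[t]$ and weight $0$ to all others. This vector is balanced, and such vectors generate all the balanced ones.

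\begin{lemma}\label{lem:peel}
Every balanced $y$ can be written as $\sum_s x(s)\chi^s$, with $x\ge0$ and at most $\rho$ nonzero terms. For rational $y$, such an $x$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
If $y\ne0$, pick a row of positive weight and root the tree at its node. Moving away from the root, pick at each node a row of positive weight that agrees with the row picked at its parent. One exists by Eq.~\eqref{eq:balance}. Since the nodes carrying a variable are connected, the picked rows all give it the same value. Hence they form a configuration, so they are the rows $s[t]$ of some profile $s$.

Let $x(s)$ be the least of their weights, and subtract $x(s)\chi^s$ from $y$. The result is balanced and has fewer positive entries, so at most $\rho$ repetitions reach $0$. For rational $y$ the numbers stay short, because the weights only decrease and subtraction preserves a common denominator.
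\end{proof}

We can therefore optimize over row weights in place of distributions.

\begin{theorem}\label{thm:tree}
Given an explicitly listed join tree representing $G$, every query to $\Or$ can be answered in time polynomial in the sizes of the tree and of the query. The output is supported on at most $\rho$ profiles.
\end{theorem}

\begin{proof}
Write $r(p)$ for the value of $p$ in row $r$, and define the linear forms
\begin{align*}
\hat u_p(y)&=\sum_{t:\,p\in B_t}\ \sum_{r\in R_t}y_t(r)\,g_{p,t}(r(p),r),\\
\hat d_{p,a,b}(y)&=\sum_{t:\,p\in B_t}\ \sum_{r\in R_t:\,r(p)=a}y_t(r)\bigl(g_{p,t}(a,r)-g_{p,t}(b,r)\bigr).
\end{align*}
Fix a node $t_0$ and consider the following LP of polynomial size:\footnote{The constants $u_p(x_p)$ are sums over the listed supports. In our four classes each term is read from the payoff tables. In an arbitrary join tree it is given by Eq.~\eqref{eq:local}, and the rows $s[t]$ are found as follows: discard the rows that disagree with $s$, then repeatedly discard any row that agrees with no remaining row at some adjacent node. By the walk in Lemma~\ref{lem:peel}, exactly the rows $s[t]$ survive.}
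\[
\mathfrak{P}:\quad\left\{
\begin{aligned}
\max\quad&\textstyle\sum_{p\in N}c_p\,\hat u_p(y)\\
\text{s.t.}\quad&y\text{ is balanced},\quad\textstyle\sum_{r\in R_{t_0}}y_{t_0}(r)=1,\\
&\hat d_{p,a,b}(y)\ge0&&\text{for }p\in N\setminus L,\ a,b\in S_p,\\
&\hat u_p(y)\ge u_p(x_p)&&\text{for }p\in L'.
\end{aligned}\right.
\]
By Lemma~\ref{lem:peel}, the first line of constraints holds if and only if $y=\sum_sx(s)\chi^s$ for some $x\in\X$. By Eq.~\eqref{eq:local}, $\hat u_p(\chi^s)=u_p(s)$ and $\hat d_{p,a,b}(\chi^s)=d_{p,a,b}(s)$. By linearity, any such pair $x,y$ satisfies
\[
\hat u_p(y)=u_p(x),\qquad \hat d_{p,a,b}(y)=d_{p,a,b}(x).
\]
So $y$ is feasible for $\mathfrak{P}$ exactly when $x$ is feasible for the query, and the two objective values are equal. To answer the query, solve $\mathfrak{P}$ and, if it is feasible, apply Lemma~\ref{lem:peel} to an optimal $y$.
\end{proof}

\section{Stability Oracle for Compact Games}\label{sec:compact}

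It remains to exhibit a small join tree for each class. This yields Theorem~8 of \citet{CMG19}, along with the bound on the output in their Corollary~11.1.

\begin{theorem}\label{thm:main}
Fix $w$. In anonymous games, symmetric games, and graphical and polymatrix games of treewidth at most $w$, there is a stability oracle that runs in polynomial time. The support of its output has size polynomial in the size of the game.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:tree}, it suffices to list a representing join tree in polynomial time. In the first two cases below, we start from a tree decomposition with bags $C_t$ of size at most $w+1$. The only variables are the players, and $R_t$ consists of all action profiles of $B_t$, so that configurations are just profiles.

\medskip\noindent\emph{Polymatrix games.}
Take $B_t=C_t$, which gives $|R_t|\le(\max_p|S_p|)^{w+1}$. Assign each edge of the game's graph to one node whose bag contains it. Eq.~\eqref{eq:local} holds with $g_{p,t}(b,r)$ equal to the sum of $M^{pq}(b,r(q))$ over the edges $pq$ assigned to $t$.

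\medskip\noindent\emph{Graphical games.}
As in \citet{DP06}, take $B_t=\bigcup_{p\in C_t}N_p$. The nodes carrying $q$ form the union of the subtrees $T_p$ with $p\in N_q$. This union is connected, because it includes $T_q$ and each of these subtrees meets $T_q$. If $m$ is the number of entries of the largest payoff table, then
\[
|R_t|\le\prod_{p\in C_t}\prod_{q\in N_p}|S_q|\le m^{w+1}.
\]
For each $p$, choose one node $t$ of $T_p$, and let $g_{p,t}(b,r)$ be the payoff of $p$ when she plays $b$ and her neighbors play as in $r$. At her other nodes, let $g_{p,t}=0$. Then Eq.~\eqref{eq:local} holds.

\medskip\noindent\emph{Anonymous and symmetric games.}
Take a path $t_1,\dots,t_n$ and extra variables $k_0,\dots,k_n$, with $B_{t_p}=\{k_{p-1},p,k_p\}$. Node $t_p$ has one row for each triple $(\ell,a,h)\in H_{p-1}\times A\times H_{n-p}$, namely
\[
k_{p-1}\mapsto(\ell,\ e_a+h),\qquad p\mapsto a,\qquad k_p\mapsto(\ell+e_a,\ h).
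\]
Rows $(\ell_p,s_p,h_p)$, one per node, form a configuration if and only if $\ell_{p+1}=\ell_p+e_{s_p}$ and $h_p=e_{s_{p+1}}+h_{p+1}$ for all $p<n$. Since $\ell_1=h_n=0$, this says exactly that
\[
\ell_p=\sum_{q<p}e_{s_q}\quad\text{and}\quad h_p=\sum_{q>p}e_{s_q}\qquad\text{for all }p.
\]
So each profile extends to exactly one configuration, and Eq.~\eqref{eq:local} holds with
\[
g_{p,t_p}\bigl(b,(\ell,a,h)\bigr)=U_p(b,\ell+h).
\]
For $k\le n-1$, adding $n-1-k$ to a fixed coordinate embeds $H_k$ in $H_{n-1}$. Hence each node has at most $|A|\,|H_{n-1}|^2$ rows, which is at most the square of the number of entries of a single payoff table.
\end{proof}

\section{Computing SCEs}\label{sec:sce}

For completeness, we pass from the oracle to the equilibria of \citet{CMG19}.

Split $N$ into leaders $L$ and followers $F$. A \emph{device} $\bx=[x_\pi]$ specifies a distribution $x_\pi\in\CE_{\pi\cup F}$ for every sequence $\pi$ of distinct leaders, to be played if those leaders opt out in that order. It is \emph{stable} if $u_p(x_\varnothing)\ge u_p(x_{(p)})$ for all $p\in L$. It is \emph{perfectly stable} if $u_p(x_\pi)\ge u_p(x_{\pi p})$ for all $\pi$ and $p\in L\setminus\pi$, where $\pi p$ is $\pi$ followed by $p$. One distribution \emph{dominates} another if it gives every leader at least as much and some leader more.

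\begin{definition}
An \emph{SCE} is a stable device $\bx$ such that $x_\varnothing$ is not dominated by $x'_\varnothing$ for any stable $\bx'$. An \emph{SCE with perfect agreement} (SCE-PA) is defined in the same way, with perfect stability in both places. Given $\lambda\in[0,1]^L$, an SCE is \emph{optimal} if it maximizes $f_\lambda(x_\varnothing)=\sum_{p\in L}\lambda_pu_p(x_\varnothing)$ among SCEs.
\end{definition}

Part (i) below improves on the $|L|+1$ queries in Theorem~4 of \citet{CMG19}. Part (ii) uses the construction of their Theorem~3, followed by one step that ensures Pareto optimality when $\lambda$ has zero entries.

\begin{theorem}\label{thm:sce}
In every finite game:
\begin{enumerate}
\item[(i)] two queries to $\Or$ yield a device that is both an SCE and an SCE-PA;
\item[(ii)] an optimal SCE is obtained with $|L|+2$ queries if all $\lambda_p>0$, and with $|L|+3$ queries in general.
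\end{enumerate}
\end{theorem}

\begin{proof}
Correlated equilibria exist \citep{HS89}, so one query returns some $z\in\CE_N$. For $x\in\CE_F$, one query returns an $x^+\in\CE_F$ that maximizes the leaders' total utility subject to $u_p(x^+)\ge u_p(x)$ for all $p\in L$. No element of $\CE_F$ dominates $x^+$, since it would be feasible with a larger total.

(i) Put $x_\varnothing=z^+$ and $x_\pi=z$ for $\pi\ne\varnothing$. This device is perfectly stable, and $x_\varnothing$ is undominated in $\CE_F$.

(ii) Use $|L|$ queries to find, for each leader $p$, an $x_{(p)}$ that minimizes $u_p$ over $\CE_{F\cup\{p\}}$. Use another to find an $x^*$ that maximizes $f_\lambda$ over
\[
Q=\{x\in\CE_F:\ u_p(x)\ge u_p(x_{(p)})\text{ for all }p\in L\},
\]
which contains $z$. Every stable $\bx'$ has $x'_\varnothing\in Q$, because $u_p(x'_\varnothing)\ge u_p(x'_{(p)})\ge u_p(x_{(p)})$. Put $x_\varnothing=(x^*)^+$ and $x_\pi=z$ for $|\pi|\ge2$. This device is stable and $x_\varnothing$ is undominated, so it is an SCE. It is optimal because $f_\lambda(x_\varnothing)\ge f_\lambda(x^*)$. If all $\lambda_p>0$, then $x^*$ is already undominated in $Q$, and we can take $x_\varnothing=x^*$.
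\end{proof}

The queries are nested to depth at most three, so all their sizes are polynomial when we use the oracle of Theorem~\ref{thm:main}. Thus:

\begin{corollary}
In the games of Theorem~\ref{thm:main}, an optimal SCE and an SCE-PA can be computed in polynomial time, each described by at most $|L|+2$ distributions.
\end{corollary}

\begin{remark}
For rational data with a known bound on the bit length, the count $|L|+2$ stated by \citet{CMG19} holds for every $\lambda$. A vertex of $Q$ has at most $K=1+|L|+\sum_{p\in F}|S_p|^2$ nonzero coordinates. By Cramer's rule, the values of $f_\lambda$ at the vertices have denominators at most some computable $D$, with $\log D$ polynomial in $K$ and the bit length. Distinct values therefore differ by at least $1/D^2$. Let $W\ge1$ bound $|\sum_{p\in L}u_p|$, and put $\varepsilon=1/(3WD^2)$. Every maximizer over $Q$ for the positive weights $(\lambda_p+\varepsilon)/(1+\varepsilon)$ then also maximizes $f_\lambda$.
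\end{remark}

\section{Discussion}

The four classes of Theorem~\ref{thm:main} are tractable for one reason: the utilities and incentives of all players are linear in the marginals of a small join tree. Since $\mathfrak{P}$ is explicit, it can be handed to any LP solver, and further linear constraints on expected utilities can simply be appended. Normal-form games are the case of a tree with one node.

Our argument bypasses the general reduction from the oracle to the weighted deviation-adjusted social welfare problem, and we do not reprove it. That reduction remains useful for games with no small join tree. \citet{CMG19} summarize it informally by saying that the oracle is tractable wherever optimal correlated equilibria are. For arbitrary classes of games, this should not be read literally. Given a 3-CNF formula, take one player per variable, who gets $1$ for choosing \emph{true} and $0$ for \emph{false}, and one single-action player per clause, who gets $1$ if the clause is satisfied and $0$ otherwise. The only correlated equilibrium of this graphical game sets every variable to \emph{true}. Yet the query with $L=N$, $L'=\varnothing$, and $c$ the indicator of the clause players decides satisfiability.

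\end{document}
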